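\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ON}{\mathsf{ON}}
\newcommand{\OFF}{\mathsf{OFF}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Lst}{\Lambda_{\mathrm{st}}}

\begin{document}

\title{Throughput Limits of Stage-by-Stage Control for Data-Intensive Services over Edge Computing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data-intensive service passes a {\em live} packet through a chain of functions, each of which also reads {\em static} packets from a replicated database. The stability region of Cai, Llorca, Tulino and Molisch, and their policy DI-DCNC, assume that all databases needed by a request are known when it arrives. We ask how much of this region survives if each database is named only after the previous function has run. Consider networks with symmetric link capacities, chains of at most $M$ functions with unit scaling factors, and at most $\kappa$ copies of each database, where $\kappa\ge\max\{M,2\}$. We prove that the best such policy loses a worst-case throughput factor of $\Theta(\log\kappa\cdot\log(1+M/\log\kappa))$, with no dependence on the network size. The lower bound holds on a planar network with unit link capacities and one client. The upper bound is attained by a randomized policy that knows the demand statistics. The same expression is the worst-case randomized competitive ratio, over $M\le\kappa$ requests and without additive constant, of chasing sets of $\kappa$ points and of metrical task systems on $\kappa$ points.
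\end{abstract}

\section{Introduction}

Edge applications such as augmented reality combine a user's data with stored content in several processing steps. At each step the network can move the user's data toward a copy of the content, fetch the content, or let the two meet at a third node. The best choice depends on where the content for the {\em later} steps is stored.

Dynamic control of service chains without stored content was developed in \cite{dcnc,ucnc}. Cai, Llorca, Tulino and Molisch \cite{cai,cailong} added a static pipeline to each function, characterized the resulting stability region $\Lambda$, and proposed DI-DCNC, which selects all processing locations and caches of a request at admission. In their experiments it supports about $1.3$ and $2.6$ times the throughput of two simpler benchmarks. They also study how performance varies with the {\em cache index}, the number of copies of each database.

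The region $\Lambda$ is exact in that model, so the natural way to strengthen the result is to need less information. The model gives the controller every database name in advance. Yet a name may be the output of an earlier function, as when a recognition step decides which object library a rendering step will read. The controller must then work stage by stage. We determine how much throughput this can cost. Equivalently, we determine the largest advantage that end-to-end route selection can have over the {\em best} stage-by-stage competitor.

The question is related to metrical task systems \cite{bls} and to set chasing, or layered graph traversal \cite{py,fiat}. For arbitrarily long inputs, their randomized competitive ratios are $\Theta(\log^2 n)$ on $n$ points \cite{bcll,bcr23} and $\Theta(\kappa^2)$ for sets of size $\kappa$ \cite{bcr22,bcr23}. Better bounds are known for small aspect ratio \cite{bm} and for unweighted layered graphs \cite{bcc}. Service chains, however, are short. The recursive construction of \cite{bcr23} needs exponentially many requests in its number of levels, so with $M$ requests it gives order $\log^2M$ at best. We know of no earlier tight bound for a given number of requests in the range $\log\kappa\ll M\ll\kappa$.

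Our contributions are the following. The first two assume symmetric link capacities and unit scaling factors.
\begin{itemize}
\item For $M\le\kappa$, we construct a network on which every stage-by-stage policy loses a factor $\Omega(\log\kappa\cdot\log(1+M/\log\kappa))$.
\item We match this bound on every network, for all workloads and merging ratios, when the demand statistics are known.
\item We obtain the same tight ratio for set chasing and metrical task systems with $M\le\kappa$ requests. In this range the $O(\kappa^2)$ bound of \cite{bcr22} drops to at most $O(\log^2\kappa)$.
\end{itemize}

\section{System Model}

\subsection{Cache-Enabled Network Model}

We use the model of \cite{cai,cailong}. The network is a connected directed graph with processing capacities $C_i>0$ and link capacities $C_{ij}>0$ per time slot. It is {\em symmetric}: each link has a reverse link of equal capacity. Database $k$ is cached at a fixed nonempty node set $\mathcal V(k)$. The cache index is $\max_k|\mathcal V(k)|$. Throughout, $\log$ has base $2$.

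\subsection{Data-Intensive Service Model}

A service is a chain of $M$ functions. Function $m$ has workload $r_m\ge0$, merging ratio $\zeta_m\ge0$ and database name $k_m$. It runs once per request, at one node, after the live packet and $\zeta_m$ units of static data from $\mathcal V(k_m)$ have arrived there. All scaling factors are $1$, so the live packet keeps unit size (see Section~\ref{sec:ext}). Packets are neither coded nor shared between requests. An operation may span several slots.

\subsection{Client Model}

There are finitely many clients. Client $c$ has a source $s$, a destination $d$, fixed parameters $(r_m,\zeta_m)$, and a finitely supported distribution of the name sequence $(k_1,\dots,k_M)$. Arrival counts are bounded and i.i.d.\ over slots, with means $\lambda_c$. Each request draws its names independently of everything else. In the terms of \cite{cai}, each possible name sequence is a separate client.

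\section{Policy Space and Network Stability Regions}

\subsection{Policy Space}

An {\em end-to-end} policy learns all names of a request on arrival. A {\em stagewise} policy learns $k_1$ on arrival, and $k_{m+1}$ when function $m$ has run. Both kinds may be centralized and randomized, may observe all queues, and may know all distributions.

A policy is {\em stable} if the number of unfinished requests after $t$ slots is $o(t)$ almost surely. Let $\Lambda$ and $\Lst$ be the closures of the sets of rate vectors that admit a stable end-to-end policy and a stable stagewise policy, respectively.

A {\em route} consists of processing locations $p_1,\dots,p_M$ and simple paths for the live and static packets. Put $p_0=s$ and $p_{M+1}=d$. A {\em rule} maps name sequences to routes. It is stagewise if $p_m$ and the two paths into $p_m$ depend only on $k_1,\dots,k_m$.

Let $w\ge0$ assign prices $w_i$ to nodes and $w_{ij}$ to links, and let $\dist$ be the distance under the link prices. The {\em weight} of a route is the price of the resources it uses. With shortest paths it equals
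\begin{equation}\label{eq:weight}
\sum_{m=1}^{M+1}\dist(p_{m-1},p_m)+\sum_{m=1}^{M}\big[r_mw_{p_m}+\zeta_m\dist(\mathcal V(k_m),p_m)\big].
\end{equation}
Let $\OFF_c(w)$ and $\ON_c(w)$ be the least expected weight for client $c$ over all rules and over stagewise rules, respectively.

\subsection{Network Stability Regions}

Write $w\cdot C=\sum_iw_iC_i+\sum_{(i,j)}w_{ij}C_{ij}$. For $\Lambda$, the next statement is the dual form of \cite[Theorem~1]{cai}.

\begin{theorem}\label{thm:region}
A rate vector $\lambda$ lies in $\Lst$ if and only if
\begin{equation}\label{eq:dual}
\textstyle\sum_c\lambda_c\,\ON_c(w)\le w\cdot C\quad\text{for all }w\ge0.
\end{equation}
The same holds for $\Lambda$, with $\OFF_c$ in place of $\ON_c$.
\end{theorem}

\begin{IEEEproof}
We treat $\Lst$. For $\Lambda$, drop the restriction on rules.

{\em Necessity.} Take a stable stagewise policy and tag a request of client $c$. Condition on the arrival counts, the names of all other requests, and the policy's coins. Until function $m$ of the tagged request has run, nothing in the system depends on its later names. So $p_m$ is a function of $k_1,\dots,k_m$, where we put $p_m=s$ if the function never runs.

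The value \eqref{eq:weight} of these locations therefore has mean at least $\ON_c(w)$. It is bounded by a constant $W$, and a finished request has used resources of at least this price. If $U(t)$ requests are unfinished after $t$ slots, then
\[
\textstyle t\sum_c\lambda_c\ON_c(w)-W\,\E U(t)\le t\,(w\cdot C).
\]
Bounded convergence gives $\E U(t)=o(t)$, and \eqref{eq:dual} follows.

{\em Sufficiency.} The mean load vectors of randomized stagewise rules at rate $\lambda$ form a polytope. By \eqref{eq:dual} and the separation theorem, one of them is at most $C$ in every coordinate. Use these rules, independently for each request, at rate $(1-\epsilon)\lambda$.

List the hops and processing steps of each route in order, function by function. The lists have bounded length. Divide time into frames, where frame $f$ has $f$ slots. A request arriving in frame $f$ performs its $j$th operation in frame $f+j$.

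The work due at a resource in frame $f$ is a sum of $O(f)$ independent bounded terms, with mean at most $1-\epsilon$ times its capacity for that frame. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely only finitely many frames overflow. Leave the finitely many requests in progress during those frames queued forever. Only $O(\sqrt t)$ other requests are unfinished at time $t$.
\end{IEEEproof}

\subsection{Throughput Gap}

The {\em gap} of an instance is the least $G$ with $\Lambda\subseteq G\cdot\Lst$. Let $\Gamma(\kappa,M)$ be the supremum of the gap over all instances with cache index at most $\kappa$ and at most $M$ functions per service. Put
\[
F(x,M)=x\log(1+M/x).
\]

\begin{theorem}\label{thm:main}
For symmetric networks and unit scaling factors:
\begin{enumerate}
\item[(a)] $\Gamma(\kappa,M)=\Omega(F(\log\kappa,M))$ if $\kappa\ge\max\{M,2\}$;
\item[(b)] $\Gamma(\kappa,M)=O(F(\log(2\kappa M),M))$ for all $\kappa,M\ge1$.
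\end{enumerate}
Hence, for $\kappa\ge\max\{M,2\}$ and with absolute constants,
\[
\Gamma(\kappa,M)=\Theta\big(\log\kappa\cdot\log(1+M/\log\kappa)\big).
\]
\end{theorem}

The gap thus grows linearly in $M$ until $M\approx\log\kappa$. It then grows logarithmically and reaches order $\log^2\kappa$ at $M=\kappa$. Sections~\ref{sec:lower} and~\ref{sec:upper} prove (a) and (b).

\section{Lower Bound Construction}\label{sec:lower}

We build on an idea of Bubeck, Coester and Rabani \cite{bcr23}. They let two branches of a recursive diamond graph advance at random through their middle thirds, and keep the branch that falls behind. We race many branches, and make them pause so that every request has the same amortized cost. This gives a larger gain per level while the number of requests grows only sevenfold.

\subsection{Topology}

Fix a multiple $\beta\ge32$ of $4$, and let $b=2^\beta$. The graph $H_0$ consists of $b$ parallel two-edge paths between terminals $s$ and $d$. The graph $H_{l+1}$ consists of $b$ parallel {\em lanes} between its terminals, each made of three copies of $H_l$ in series. In this section $\dist$ is hop distance. We use four facts.
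\begin{enumerate}
\item[(H1)] The terminals of $H_l$ are at distance $D_l=2\cdot3^l$. Every node lies on a shortest $s$--$d$ path, so the diameter is $D_l$.
\item[(H2)] There are $b^{l+1}$ edges at each of the $D_l$ distances from $s$. The automorphisms fixing $s$ and $d$ are transitive on each such class, by induction and by permuting lanes.
\item[(H3)] Fix one of the three positions in a lane. Map all copies in this position onto one $H_l$, all earlier copies to $s$, and all later copies to $d$. This {\em folding} does not increase distances. In particular, each copy is isometric to $H_l$.
\item[(H4)] Middle copies of distinct lanes of $H_{l+1}$ are at distance at least $2D_l$.
\end{enumerate}

\subsection{Chasing Games}

A {\em $\gamma$-game} on $H_l$ is defined on a finite probability space with a filtration $(\mathcal F_i)$. It consists of a stopping time $T\ge1$, adapted nonempty node sets $V_0=\{s\},V_1,\dots,V_T=\{d\}$, and adapted $1$-Lipschitz potentials $\Phi_i:V_i\to[-D_l/3,0]$ with $\Phi_0=\Phi_T=0$. Put
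\[
\hat\Phi_i(p)=\min_{q\in V_i}\{\dist(p,q)+\Phi_i(q)\}.
\]
We require two properties.
\begin{enumerate}
\item[(G1)] In every outcome, some shortest $s$--$d$ path meets $V_1,\dots,V_T$ in order. One node may serve consecutive sets.
\item[(G2)] On $\{i\le T\}$, every $p\in V_{i-1}$ satisfies
\[
\E[\hat\Phi_i(p)\mid\mathcal F_{i-1}]\ge\Phi_{i-1}(p)+\gamma.
\]
\end{enumerate}
Any adapted choice of nodes $q_i\in V_i$ has $\dist(q_{i-1},q_i)+\Phi_i(q_i)\ge\hat\Phi_i(q_{i-1})$. Summing (G2) therefore gives
\begin{equation}\label{eq:chase}
\textstyle\E\sum_{i\le T}\dist(q_{i-1},q_i)\ge\gamma\,\E T.
\end{equation}

The gain at each level comes from the following estimate.

\begin{lemma}\label{lem:race}
Let $T_1,\dots,T_b$ be independent copies of a bounded positive integer variable $T$. Let $g\ge1$ be an integer and $K_j=\lceil T_j/g\rceil-1$. Let $\tau_j$ be $T_j$ plus $2g$ times the number of heads in $K_j$ fresh fair coin tosses. If $u$ is an integer with $\beta\le u\le\E K_1$, then
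\[
\E\max_j\tau_j\ge2\,\E T+g\sqrt{\beta u}/32.
\]
\end{lemma}

\begin{IEEEproof}
Write $\tau_j=T_j+gK_j+gS_j(K_j)$, where the $S_j$ are simple random walks, independent of each other and of the $T_j$. Put $Y=\E\max_jS_j(u)\le u$.

We first show $Y\ge\sqrt{\beta u}/8$. Split the $u$ steps into $\beta/4$ groups of at least $3u/\beta$ steps each. A sum of $k$ random signs has fourth moment at most $3k^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt k/2$ with probability at least $3/32>1/16$. So each walk has $S_j(u)\ge\sqrt{3\beta u}/8$ with probability at least $1/b$, and some walk does with probability at least $1-1/e$. The negative part of the maximum has mean at most $2^{1-b}\sqrt u$. Since $(1-1/e)\sqrt3>1.09$, the claim follows. In particular $Y\ge4$.

Now put $a=\E\min\{K_1,u\}/u$ and $A=\E[T_1+gK_1]\ge2\E T-g$. We choose an index $J$ in two ways.

First, let $J$ be the least index maximizing $S_j(u)$. Given all the values $S_j(u)$, the first $u$ steps of each walk are exchangeable and later steps have mean zero. Hence $\E S_J(k)=Y\min\{k,u\}/u$ for each $k$. The walks are independent of the $T_j$, so $\E\tau_J=A+gaY$.

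Second, let $J\in\{1,2\}$ maximize $T_j$. Then $\E S_J(K_J)=0$ and $\E T_J\ge\E T$. By Jensen's inequality,
\[
\E K_J-\E K_1=\E(K_2-K_1)^+\ge\E(u-K_1)^+=(1-a)u.
\]
So $\E\tau_J\ge A+g(1-a)Y$.

Averaging the two bounds gives $\E\max_j\tau_j\ge2\E T-g+gY/2\ge2\E T+gY/4$.
\end{IEEEproof}

\begin{proposition}\label{prop:game}
Each $H_l$ carries a $2^{-l}$-game with $T\le7^l(\beta+2)$ in every outcome and
\[
\rho_l:=2^{-l}\,\E T/D_l\ge10^{-6}\beta(l+1)^2.
\]
\end{proposition}

\begin{IEEEproof}
On $H_0$, let $V_1$ be the set of all $b$ midpoints. Replace the set by a uniformly random half $\beta$ times, and end with $\{d\}$. A halving removes any given node with probability $1/2$, leaving it at distance $2$ from the new set. With $\Phi\equiv0$ this is a $1$-game, and $\rho_0=\beta/2+1$.

Suppose a game on $H_l$ is given, with $\rho_l\ge\rho_0$. Write $\gamma=2^{-l}$, $D=D_l$ and $g=6^l$, so that $\gamma g=D/2$. We build a $(\gamma/2)$-game on $H_{l+1}$, whose potentials must lie in $[-D,0]$. It has three stages, each starting and ending with zero potential. All samples of the given game are independent, and each is revealed only as it is played.

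\underline{\bf Stage 1:} Play one sample in the first copies of all lanes at once, and issue each set twice. Use the potential $\Phi_i-\gamma/2$ after the first issue and $\Phi_i$ after the second. By (H3) these potentials are $1$-Lipschitz, and the first issue has drift at least $\gamma-\gamma/2$ in (G2). A $1$-Lipschitz potential has $\hat\Phi_i=\Phi_i$ on $V_i$, so the second issue has drift $\gamma/2$.

\underline{\bf Stage 2:} Each lane $j$ plays its own sample, of length $T_j$, in its middle copy. In each step the lane {\em advances} to its next set, unless it is {\em paused}, in which case it keeps its current set. Right after advances number $g,2g,\dots$, if its sample has not ended, the lane tosses a fair coin. On heads it pauses for the next $2g$ steps.

Let $\tau_j$ be the step of its last advance and let $\tau=\max_j\tau_j$. At a step $i<\tau$, issue the union of the current sets of the lanes with $\tau_j>i$. At step $\tau$, issue only the final node of the {\em winner}, the least $j$ with $\tau_j=\tau$.

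The potential on lane $j$ is that of its sample plus
\[
\Theta_j=-(\gamma/2)(a_j+n_j).
\]
Here $a_j<g$ counts the advances since the last toss or the start, and $n_j\le2g$ counts the pauses still due. One of the two is zero. We reset $\Theta_j=0$ when the sample ends. Thus $\Theta_j\in[-D/2,0]$, and the potential lies in $[-D,0]$. It is $1$-Lipschitz within a lane by (H3), and across lanes by (H4).

To check (G2), take a node $p$ of the previous set, in lane $j$. Let $\psi$ be the value that $\hat\Phi(p)$ would have if only lane $j$'s new set were issued. A pause raises $\Theta_j$ by $\gamma/2$ and changes nothing else. An advance has drift at least $\gamma$ in the sample, and lowers $\Theta_j$ by at most $\gamma/2$ in expectation. Indeed, a toss replaces the value $-\gamma g/2$ by $0$ or $-\gamma g$ with equal probability, and a reset only raises it. So $\psi$ has drift at least $\gamma/2$ in both cases.

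By (H1), $\psi\le D$. By (H4), every issued node $q$ of another lane has $\dist(p,q)+\Phi(q)\ge D$. Hence $\hat\Phi(p)\ge\psi$, whether or not lane $j$ is still issued. This proves (G2).

\underline{\bf Stage 3:} Proceed as in Stage 1, in the third copy of the winner only.

The winner's lane is present in every step, which gives (G1). The stages last at most $2$, $3$ and $2$ times the largest value of $T$.

The $\tau_j$ are as in Lemma~\ref{lem:race}, with $\E K_1\ge\E T/g-1=2\rho_l-1$. Take $u=\lfloor2\rho_l-1\rfloor$, so that $u\ge\beta$ and $u\ge\rho_l$. The new game has expected length at least $6\E T+g\sqrt{\beta\rho_l}/32$. Multiplying by $(\gamma/2)/(3D)$ gives
\[
\rho_{l+1}\ge\rho_l+\sqrt{\beta\rho_l}/384.
\]
As $\rho_l/\beta\ge1/2$, the quantity $\sqrt{\rho_l/\beta}$ grows by at least $10^{-3}$ per level. The bound follows.
\end{IEEEproof}

\subsection{Throughput Analysis}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
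Suppose first that $\beta$ and $L\ge0$ satisfy
\begin{equation}\label{eq:fit}
7^L(\beta+2)\le M,\qquad(\beta+2)(L+1)\le\log\kappa.
\end{equation}
The network is $H_L$, which is planar and has at most $2b(3b)^L\le\kappa$ nodes. Give each link capacity $1$ in each direction, and each node capacity $Mb^{L+1}$. For each nonempty node set, create a database cached exactly there.

There is one client, from $s$ to $d$, with $r_m=\zeta_m=1$. To draw its names, sample the game of Proposition~\ref{prop:game} and pad it with $\{d\}$ to length $M$. Then apply an independent uniform automorphism fixing $s$ and $d$.

With all names known, the live packet can follow the path in (G1) and run each function at a cache. No static packet moves. By (H2), each link is used with probability at most $b^{-(L+1)}$. So $b^{L+1}\OFF(w)\le w\cdot C$ for all $w$, and the rate $b^{L+1}$ lies in $\Lambda$.

Now price every link at $1$ and every node at $0$. Then $w\cdot C=2D_Lb^{L+1}$. Given a stagewise rule, let $q_m$ be a node of $V_m$ nearest to $p_m$. By the triangle inequality, $\sum_m\dist(q_{m-1},q_m)$ is at most twice \eqref{eq:weight}. Conditioning on the automorphism and applying \eqref{eq:chase} gives $\ON(w)\ge\rho_LD_L/2$. By Theorem~\ref{thm:region}, every rate in $\Lst$ is at most $4b^{L+1}/\rho_L$. The gap is therefore at least $\rho_L/4$.

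It remains to choose the parameters. Let $x=\log\kappa$. If $x<100$ or $M<34$, then $F(x,M)=O(1)$ and $\Gamma\ge1$ suffices. Otherwise let
\[
L+1=\lceil\log(1+M/x)/100\rceil,
\]
and let $\beta$ be the largest multiple of $4$ with $\beta+2\le\min\{M,x/(L+1)\}$. Since $M\le\kappa$, we have $L+1\le x/100+1\le x/50$, so $\beta\ge32$. If $L\ge1$, then $7^L\le(1+M/x)^{3/100}\le M/x$. Thus \eqref{eq:fit} holds in all cases. Finally,
\[
\rho_L=\Omega(\beta(L+1)^2)=\Omega(\min\{M,x(L+1)\}),
\]
and $F(x,M)\le\min\{2M,100x(L+1)\}$.
\end{IEEEproof}

\section{A Matching Algorithm}\label{sec:upper}

\subsection{Transformation to a Layered Tree}

A {\em layered tree} has a root in layer $0$ and nonempty layers $1,\dots,B$. Each other node is joined to a parent in the previous layer by an edge of nonnegative length. The {\em depth} $h(z)$ is the distance of $z$ from the root, and $\OPT$ is the least depth in layer $B$. At time $t$, layer $t$ and its edges are revealed. An online {\em walker}, which starts at the root, must then move to a node of that layer, and pays the tree distance.

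The next lemma removes the network size from the problem. It groups functions as is done in file migration \cite{abf}, and uses the standard shortest-path tree reduction \cite{fiat}.

\begin{lemma}\label{lem:tree}
Fix a client and prices with $w_{ij}=w_{ji}$. The names can be turned online into a layered tree with a fixed number $B\le M+1$ of layers and at most $\kappa M+1$ non-root nodes, such that:
\begin{enumerate}
\item[(i)] $\OPT$ is at most $12$ times the least route weight;
\item[(ii)] any walker yields a stagewise rule whose weight is at most $6$ times the walker's cost.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Treat delivery as a function $M+1$ that is free and must run at $d$. Scan the functions in order. Close a {\em block} as soon as its merging ratios sum to at least $1$, or at function $M+1$. Call the functions of a block other than its last one {\em light}. Their merging ratios sum to less than $1$.

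Each block gives a layer. The root is $s$ and the last layer is $\{d\}$. For any other block, let $e$ be its last function and $\zeta^+=\max\{1,\zeta_e\}$. For each cache $a$ of each database named in the block, put into the layer a node $z(a)$ minimizing $\zeta^+\dist(z,a)+r_ew_z$.

For $y,y'$ in consecutive layers, let $c(y,y')\ge\dist(y,y')$ be the least weight of serving the block from $y$ with its last function at $y'$. Attach $y'$ to a parent $y$ minimizing $h(y)+c(y,y')$, by an edge of length $c(y,y')$.

(i) Take an optimal route $(p_m)$. Fix a block other than the last, and let $o$ be the part of the weight spent on it. We claim that some cache $a$ of the block has $\zeta^+\dist(p_e,a)\le o$. If $\zeta_e\ge1$, take the nearest cache of $k_e$. Otherwise, since the merging ratios sum to at least $1$, some $m$ in the block has $\dist(p_m,\mathcal V(k_m))$ at most the block's static cost. Also $\dist(p_e,p_m)$ is at most its live cost. This proves the claim.

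For $z=z(a)$ we get $\zeta^+\dist(z,a)+r_ew_z\le2o$, and so $\zeta^+\dist(z,p_e)\le3o$. Running function $e$ at $z$ adds at most $(2+\zeta_e)\dist(z,p_e)+r_ew_z\le11o$. Sum over the blocks.

(ii) Let the walker be at $y$ when a block begins. Let $r$ be the total workload of its light functions. Run all of them at a node $x$ minimizing $\dist(y,x)+rw_x$, which needs no names. When the last name of the block is revealed, the walker picks $y'$, and we run the last function there.

Let $y^-$ be the parent of $y'$. The walker pays $\Delta\ge\dist(y,y^-)+c(y^-,y')$. Consider the locations $p_m$ that attain $c(y^-,y')$. All lie within $\Delta$ of $y$. Comparing $x$ with the lowest-priced light location, or with $y$ if there is none, gives $\dist(y,x)+rw_x\le\Delta$.

So $x$ is within $2\Delta$ of every $p_m$, and of $y'$. The light static cost at $x$ exceeds that at the $p_m$ by at most $2\Delta$. The latter cost and the cost of the last function total at most $\Delta$. The move to $y'$ costs at most $2\Delta$. The sum is at most $6\Delta$.
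\end{IEEEproof}

\subsection{Route Selection in the Tree}\label{sec:walker}

Let the tree be drawn from a known finitely supported distribution, with at most $N\ge2$ non-root nodes. Let $\mathcal F_t$ be generated by the first $t$ layers. We name a node by the history up to its layer and its index there, so that all nodes come from one finite universe.

For now, suppose that each tree has a marked downward path $Z_1,\dots,Z_T$, with $Z_t$ in layer $t$ and $h(Z_T)\le1$. The path is hidden, but $\{t\le T\}\in\mathcal F_t$. The walker is charged only up to time $T$. For $t\le T$ and a node set $v$, put
\[
P_t(v)=\Pr[Z_t\in v\mid\mathcal F_t].
\]
The walker follows this posterior lazily. As in \cite{cl}, it keeps one conditional distribution for each cell of a hierarchy. Fix an integer $L\ge1$ and let $\eta=1/L$.

\subsubsection{Cells}

Let $\delta_j=2^{1-j}$ and draw $\theta$ uniformly from $[0,1)$. The {\em level-$j$ intervals} are $[i\delta_j-\theta,(i+1)\delta_j-\theta)$ for integers $i$. For $x\le h(z)$, let $z[x]$ be the first node of depth at least $x$ on the path from the root to $z$.

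Let $z$ have depth at most $1$, lying in the level-$j$ interval $[x,x+\delta_j)$, where $0\le j\le L$. Its {\em level-$j$ label} is this interval together with the ancestor $z[x-\delta_j]$. For $j\ge1$, its {\em level-$(j-\frac12)$ label} is this interval together with its level-$(j-1)$ label. A {\em cell} is the set of nodes with a given label.

Each label determines the labels of all smaller levels, and there is one level-$0$ cell. So the cells form a hierarchy of height $2L$. A cell of integer level has at most two children, one for each half of its interval. Two nodes of a level-$j$ cell have a common ancestor of depth at least $x-\delta_j$, so their distance is at most $4\delta_j$. Set $R_v=8\delta_j$ for cells $v$ of level $j-1$ or $j-\frac12$. This bounds the diameter of $v$.

We say that $Z$ {\em enters} a cell $u$ at time $t$ if $Z_t\in u$ and either $t=1$ or $Z_{t-1}\notin u$.

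\subsubsection{Lazy Updates}

Each non-leaf cell $v$ keeps a distribution $y_t$ on its children, initially arbitrary. It is unchanged when $P_t(v)=0$. Otherwise let $q_t(u)=P_t(u)/P_t(v)$ for each child $u$. The update will ensure
\begin{equation}\label{eq:dom}
y_t(u)\le(1+\eta)\,q_t(u).
\end{equation}
Let $\Delta_t^v$ be the total variation distance between $y_{t-1}$ and $y_t$.

\begin{lemma}\label{lem:track}
There are online updates satisfying \eqref{eq:dom} with
\[
\E\sum_{t\le T}\mathbf 1_{\{Z_t\in v\}}\Delta_t^v\le O(L)\,\E\sum_{(t,u)}\omega(t,u).
\]
The right sum is over the entries of $Z$ into children $u$ of $v$. Here $\omega=1$ if $v$ has integer level, and $\omega=1+\ln(1/q_t(u))$ otherwise.
\end{lemma}

\begin{IEEEproof}
Write $\E_t$ for expectation given $\mathcal F_t$ and $Z_t\in v$. Let $U$ be the child containing $Z_t$.

{\em Integer level.} Identify $y_t$ and $q_t$ with their masses on the second half. Let $y_t$ be the point of $[(1+\eta)q_t-\eta,\,(1+\eta)q_t]$ nearest to $y_{t-1}$. This interval contains $q_t$, so $y_t\in[0,1]$. Both halves satisfy \eqref{eq:dom}.

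Let $X=1+\eta/2$ if $U$ is the second half, and $X=-\eta/2$ otherwise. The interval has center $\E_tX$ and radius $\eta/2$. Hence
\[
\eta\,\Delta_t^v\le\E_t\big[(X-y_{t-1})^2-(X-y_t)^2\big].
\]
During one stay of $Z$ in a child, $X$ is constant. The bracket then telescopes to at most $9/4$.

{\em Half-integer level.} We also maintain $y_t\ge q_t/2$. Let $\alpha$ be the conditional probability that $Z$ enters $U$ at time $t$. Write $q_t=(1-\alpha)q'+\alpha q''$, where $q'$ and $q''$ are the laws of $U$ without and with an entry. If $\alpha=1$, set $y_t=q_t$. Otherwise let $y^\circ$ minimize
\[
\textstyle\frac\eta2\|y-y_{t-1}\|_{\mathrm{TV}}+\sum_uq'(u)\ln(1/y(u))
\]
over distributions $y$, and set $y_t=(1-\alpha)y^\circ+\alpha q''$. The objective is finite at $y_{t-1}$, since $q'(u)>0$ implies $q_{t-1}(u)>0$.

No small transfer of mass improves $y^\circ$. So the ratios $q'(u)/y^\circ(u)$ on its support differ by at most $\eta/2$. Their mean under $y^\circ$ is $1$. Thus $q'/2\le y^\circ\le(1+\eta)q'$, and the same bounds relate $y_t$ to $q_t$.

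Comparing $y^\circ$ with $y_{t-1}$ and using $y^\circ\le y_t/(1-\alpha)$ gives
\[
\frac\eta2\|y^\circ-y_{t-1}\|_{\mathrm{TV}}\le\sum_uq'(u)\ln\frac{y_t(u)}{y_{t-1}(u)}+\ln\frac1{1-\alpha}.
\]
Moreover $\Delta_t^v\le(1-\alpha)\|y^\circ-y_{t-1}\|_{\mathrm{TV}}+\alpha$, and $(1-\alpha)\ln\frac1{1-\alpha}\le\alpha$. Therefore, also when $\alpha=1$,
\[
\Delta_t^v\le\E_t\Big[2L\,\mathbf 1_{\{\text{no entry}\}}\ln\frac{y_t(U)}{y_{t-1}(U)}+3L\,\mathbf 1_{\{\text{entry}\}}\Big].
\]
During a stay in $u$ that begins at time $t$, the logarithms telescope to at most $\ln(1/y_t(u))\le\ln(2/q_t(u))$.
\end{IEEEproof}

\underline{\bf Route Selection:} Each non-leaf cell holds a random pointer to a child, with law $y_t$. It updates the pointer by a maximal coupling, independently of other cells, so the pointer changes with probability $\Delta_t^v$. The walker follows the pointers to a level-$L$ cell and moves to a node of it with positive posterior. Such a node exists by \eqref{eq:dom}. It lies in layer $t$ and has depth at most $1$.

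\subsection{Performance Analysis}

The next proof sums logarithms of mass ratios over nested scales, as in \cite{frt}. Because each label looks back by $\delta_j$, the sum telescopes even though the tree is not known in advance.

\begin{lemma}\label{lem:unit}
The walker's expected cost up to time $T$ is $O(L^2+L\log N+B2^{-L})$.
\end{lemma}

\begin{IEEEproof}
Fix the tree and $\theta$. By \eqref{eq:dom}, the pointer chain at time $t$ reaches $v$ with probability at most $(1+\eta)^{2L}P_t(v)\le e^2P_t(v)$. This event is independent of the pointer of $v$.

The first step costs at most $1$. A later step costs at most $4\delta_L$ if the chain is unchanged. Otherwise the old and new chains have a last common cell $v$, whose pointer has changed, and the step costs at most $R_v$. Given $\theta$, the quantity $\Delta_t^v$ is $\mathcal F_t$-measurable. Averaging over the tree thus bounds the expected cost by
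\begin{equation}\label{eq:cost}
1+4B\delta_L+e^2\,\E\sum_vR_v\sum_{t\le T}\mathbf 1_{\{Z_t\in v\}}\Delta_t^v.
\end{equation}

For $x\le h(Z_T)$, let $t(x)$ be the first $t\ge1$ with $h(Z_t)\ge x$. For $j\ge-1$, let $a_j(x)$ be the $P_{t(x)}$-mass of
\[
A_j(x)=\big\{z:\ x\le h(z)<x+\delta_j,\ z[x-\delta_j]=Z_{t(x)}[x-\delta_j]\big\}.
\]
Call $(x,j)$ {\em visited} if $x\le h(Z_T)$ and $Z_{t(x)}\in A_j(x)$. None of this depends on $\theta$.

Along the hidden path, the labels of levels $j-\frac12$ and $j$ change only when the level-$j$ interval changes. So the entries into cells of these levels correspond to the visited pairs $(x,j)$ in which $x$ is a left endpoint of a level-$j$ interval. The entry occurs at time $t(x)$.

The level-$j$ cell entered has mass $a_j(x)$. Its parent lies inside $A_{j-2}(x)$, because the level-$(j-1)$ label fixes $z[x']$ for some $x'\ge x-3\delta_j$. By Lemma~\ref{lem:track}, the last term of \eqref{eq:cost} is at most
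\[
O(L)\,\E\sum_{j=1}^L\delta_j\sum_x\mathbf 1_{\{(x,j)\text{ visited}\}}\Big(1+\ln\frac{a_{j-2}(x)}{a_j(x)}\Big),
\]
where $x$ ranges over the level-$j$ left endpoints in $[-1,1]$. Averaging over $\theta$ replaces $\delta_j\sum_x$ by $\int_{-1}^1dx$.

For fixed $x$, the visited $j\in\{1,\dots,L\}$ form an initial segment $1,\dots,J$. If $J\ge1$, the sum over them is
\[
J+\ln\frac{a_{-1}(x)\,a_0(x)}{a_{J-1}(x)\,a_J(x)}\le L+2\ln\frac1{P_{t(x)}(Z_{t(x)})}.
\]
Finally, on $\{t\le T\}$ the mean of $1/P_t(Z_t)$ given $\mathcal F_t$ is at most the size of layer $t$. By Jensen's inequality,
\[
\E\max_{t\le T}\ln\frac1{P_t(Z_t)}\le\ln\E\sum_{t\le T}\frac1{P_t(Z_t)}\le\ln N.
\]
So the last term of \eqref{eq:cost} is $O(L(L+\log N))$.
\end{IEEEproof}

\begin{proposition}\label{prop:walk}
For every finitely supported distribution of trees with $B$ layers and at most $N\ge2$ non-root nodes, some walker has expected cost $O(F(\log N,B))\,\E[\OPT]$.
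\end{proposition}

\begin{IEEEproof}
Let $o_t$ be the least depth in layer $t$. It is nondecreasing in $t$. If $B\le\log N$, always move to a node of depth $o_t$. This costs at most $2B\cdot\OPT$, and $B\le F(\log N,B)$.

Otherwise take $L=\lceil\log(1+B/\log N)\rceil$. Since $B\le N$, the bound of Lemma~\ref{lem:unit} is some $R=O(F(\log N,B))$. While $o_t=0$, stay at depth zero. Let {\em phase $i$} consist of the times with $2^{i-1}<o_t\le2^i$.

For each phase that can occur, condition the distribution on its occurrence. Let $T$ be its last time, and let $Z$ lead to a shallowest node of layer $T$. Then $\{t\le T\}=\{o_t\le2^i\}\in\mathcal F_t$. After scaling, Section~\ref{sec:walker} gives a walker that stays at depth at most $2^i$ and has conditional expected cost at most $R2^i$.

When phase $i$ begins, simulate this walker on the layers seen so far. Join it, at cost at most $2\cdot2^i$, and follow it during the phase. Phase $i$ occurs only if $2^i<2\,\OPT$. The total expected cost is thus at most $4(R+2)\,\E[\OPT]$.
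\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Lemma~\ref{lem:tree} and Proposition~\ref{prop:walk} with $N=2\kappa M$. For all symmetric prices they give $\ON_c\le R\cdot\OFF_c$, where $R=O(F(\log(2\kappa M),M))$.

Let $\lambda\in\Lambda$ and $w\ge0$. Put $\bar w_{ij}=w_{ij}+w_{ji}$ and $\bar w_i=w_i$. By Theorem~\ref{thm:region} and the symmetry of the capacities,
\[
\sum_c\lambda_c\ON_c(w)\le R\sum_c\lambda_c\OFF_c(\bar w)\le R\,\bar w\cdot C\le2R\,w\cdot C.
\]
Hence $\lambda/(2R)\in\Lst$.
\end{IEEEproof}

The resulting policy uses the arrival rates and the name distributions. We make no claim about its delay or running time.

\section{Extensions}\label{sec:ext}

\subsection{General Scaling Factors}

Suppose the live packet has known sizes between $\Xi_{\min}>0$ and $\Xi_{\max}$ along the chain. Replacing each size by $\Xi_{\min}$ in the live transmission terms changes every route weight by a factor of at most $\Xi_{\max}/\Xi_{\min}$. So Theorem~\ref{thm:main}(b) holds with this extra factor.

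\subsection{Partial Lookahead}

Suppose each name is revealed $\ell<M$ functions early. Repeat each set of Section~\ref{sec:lower} exactly $\ell+1$ times. The location of the first function in a group then depends on no later set. So the bound of Theorem~\ref{thm:main}(a) holds with $\lfloor M/(\ell+1)\rfloor$ in place of $M$.

\subsection{Competitive Ratios at a Finite Horizon}

In a metrical task system, an algorithm sees a cost function $f_t\ge0$, moves to a point $p_t$, and pays $\dist(p_{t-1},p_t)+f_t(p_t)$. In set chasing, $f_t$ is $0$ on a requested set and $\infty$ elsewhere.

\begin{corollary}
Let $\kappa\ge\max\{M,2\}$. Consider inputs of $M$ requests, with no additive constant allowed. In the worst case over metric spaces, the randomized competitive ratio is $\Theta(F(\log\kappa,M))$, both for chasing sets of at most $\kappa$ points and for metrical task systems on at most $\kappa$ points.
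\end{corollary}

\begin{IEEEproof}
The lower bound follows from (G1) and \eqref{eq:chase}, with the parameters of Theorem~\ref{thm:main}(a).

For the upper bound, let layer $t$ consist of the points where $f_t$ is finite. Build the shortest-path tree with edge lengths $\dist(p,p')+f_t(p')$. A walker's cost dominates the true cost, and $\OPT$ is the offline optimum. Proposition~\ref{prop:walk} applies with $N=\kappa M$.

By the minimax theorem, for any finite family of inputs one randomized algorithm has the stated ratio on each of them. Each step offers at most $\kappa$ actions, so the probabilities of action sequences range over a compact product space. Each input imposes a closed condition on this space. Hence one algorithm works for all inputs.
\end{IEEEproof}

\section{Conclusions}

The stability region of \cite{cai} cannot be attained, even up to a constant factor, once database names are discovered along the chain. For symmetric networks, unit scaling factors and $\kappa\ge\max\{M,2\}$, the unavoidable worst-case loss is $\Theta(\log\kappa\cdot\log(1+M/\log\kappa))$. For $M>\kappa$ our bounds are $\Omega(\log^2\kappa)$ and $O(\log^2M)$, and they do not match when $M$ is superpolynomial in $\kappa$. We also leave open whether a queue-driven policy can meet the upper bound without knowing the demand statistics.

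\end{document}
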